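# No Shortcuts in Hyperbolic Space: The Bit Complexity of Distributed Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian MARINA (R-MARINA) minimizes an average of $n$ smooth functions on a $d$-dimensional manifold while the workers send $\tilde{\mathcal O}(d(n+\sqrt n\,\kappa))$ coordinates, where $\kappa$ is the condition number. We show that this rate cannot be accelerated, even by randomized protocols with unlimited local computation, arbitrary messages and free broadcasts. On hyperbolic space of any dimension $d\ge2$, minimizing a strongly geodesically convex objective to constant relative accuracy takes $\Omega(d\min\{n\zeta,\kappa^2/\zeta\})$ bits, where $\zeta$ is the usual curvature term. For $\zeta\ge\kappa/\sqrt n$, a finite-bit version of R-MARINA matches this bound up to a constant. At $\zeta\asymp\kappa/\sqrt n$ the complexity is $\Theta(d\sqrt n\,\kappa)$. The non-convex rate of R-MARINA is optimal in the same sense. The proof hides a geodesically convex function in bounded noise that cancels exactly across the workers, and bounds protocols by a Brascamp–Lieb inequality.

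## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal M}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal M$ is a $d$-dimensional Riemannian manifold and the geodesically $L$-smooth function $f_i$ is known only to worker $i$. Such problems arise when hyperbolic embeddings or covariance matrices are fitted to data spread over many devices. The cost we study is the number of bits that the workers send to a server.

Demidovich, Malinovsky and Richtárik (2024) brought gradient compression to this setting with R-MARINA, a Riemannian form of the method of Gorbunov et al. (2021). Let $\delta^0$ be the initial optimality gap. With random sparsification, the total number of transmitted coordinates is
$$\mathcal O\Big(nd+d\sqrt n\,\frac{L\delta^0}{\varepsilon^2}\Big)\qquad\text{and}\qquad\mathcal O\Big(d(n+\sqrt n\,\kappa)\log\frac1\varepsilon\Big).\tag{2}$$
The first bound is for finding an $\varepsilon$-stationary point. The second holds under the Polyak–Łojasiewicz condition with constant $\mu=L/\kappa$. Neither depends on curvature. The authors compare their results with Euclidean lower bounds and leave acceleration open.

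For strongly convex $f$, Euclidean experience suggests that (2) is far from optimal. In $\mathbb R^d$, it suffices to use $\tilde{\mathcal O}(n+n^{3/4}\sqrt\kappa)$ component gradients, even when the components are non-convex (Allen-Zhu, 2018). In fixed dimension, quantized cutting planes need only polylogarithmically many bits per worker (Tsitsiklis and Luo, 1987).

Existing lower bounds do not exclude such savings in communication on manifolds. Negative curvature obstructs acceleration in oracle models (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022), but a worker knows its whole function and may send any summary of it. The compression bounds of He, Huang and Yuan (2023) restrict the algorithm and let an adversary choose the compressor. The Euclidean bound of Korhonen and Alistarh (2021) covers all protocols, but does not grow with $\kappa$. On hyperbolic space, counting the possible minimizers gives $\Omega(d\zeta)$ bits. Our bound exceeds this by a factor of up to $n$.

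## 2 Contributions

- **A lower bound for all protocols.** For a strongly geodesically convex objective on $\mathbb H^d$, relative accuracy $\varepsilon\gtrsim\zeta^{-2}$ costs
$$\Omega\Big(d\min\Big\{n\zeta,\ \sqrt n\,\kappa,\ \frac{\kappa^2}{\zeta\sqrt\varepsilon}\Big\}\Big)$$
bits. This holds for every $d\ge2$ and $n\ge4$, with no logarithmic loss.

- **Optimality of R-MARINA.** A finite-bit R-MARINA attains the last two terms up to logarithms. At suitable curvature, the terms $d\sqrt n\,\kappa$ and $d\sqrt nL\delta^0/\varepsilon^2$ in (2) are the bit complexity up to absolute constants. In fixed dimension all three terms are tight up to logarithms.

- **A tool for noise that cancels exactly.** Convexity of $f$ is fragile, so our workers' noise terms sum to zero and are dependent. We construct bounded zero-sum noise that satisfies a Brascamp–Lieb inequality with exponent $n/(n-2)$ and constant arbitrarily close to one. It can therefore be placed at exponentially many locations at no cost.

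## 3 Preliminaries

Let $\mathbb H^d$ be hyperbolic space of curvature $-1$. We write $\operatorname{dist}$ for its distance, $\operatorname{Exp}$ for the exponential map and $\Gamma_x^y$ for parallel transport. The starting point $x^0$ is known to everyone. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Geodesic smoothness).** Each $f_i$ is twice continuously differentiable, and $\|\nabla^2f_i\|\le L$ on $\mathbb H^d$.

**Assumption 2 (Initial gap).** $f(x^0)-f^*\le\delta^0$, where $f^*=\inf f$.

**Assumption 3 (Geodesic strong convexity).** The function $f$ is geodesically convex (g-convex) on $\mathbb H^d$ and $\mu$-strongly g-convex on $\mathcal X=B(x^0,R)$. It has a minimizer $x^*\in B(x^0,R/2)$, and Assumption 2 holds with $\delta^0=\mu R^2/8$.

Strong convexity is confined to a ball because Assumption 1 bounds the gradient (Lemma 6). As in Demidovich et al. (2024), the functions $f_i$ need not be g-convex. We set $\kappa=L/\mu$. The curvature term of $\mathcal X$ is $\zeta=2R\coth(2R)$, so $\zeta\asymp R$ for $R\ge1$.

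**Definition 1 (Protocol).** All parties share randomness and see all messages. At each step the server either stops and outputs a point, or names a worker. That worker sends one bit, which is any measurable function of its own $f_i$, the randomness and the earlier bits. The cost is the worst-case expected number of bits.

Broadcasts are free in this model, so our lower bounds also apply to point-to-point communication.

**Definition 2 (Bit complexity).** $\mathcal C_{\rm sc}$ is the least cost of finding $\hat x$ with $f(\hat x)-f^*\le\varepsilon\delta^0$ under Assumptions 1 and 3. $\mathcal C_{\rm nc}$ is the least cost of finding $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ under Assumptions 1 and 2. In both cases the success probability must be at least $2/3$.

## 4 Lower Bounds

### 4.1 Strongly Convex Setting

**Theorem 1.** *Let $d\ge2$, $n\ge4$, $R\ge C$, $\kappa\ge CR$ and $R^{-2}\le\varepsilon\le1/25$. Then*
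$$\mathcal C_{\rm sc}\ \ge\ c\,d\min\Big\{n\zeta,\ \sqrt n\,\kappa,\ \frac{\kappa^2}{\zeta\sqrt\varepsilon}\Big\}.$$

The condition $\kappa\gtrsim R$ is needed for the class to be nonempty (Hamilton and Moitra, 2021). Describing the minimizer takes about $d\zeta$ bits. The first term therefore says that the average worker must send as many bits as the whole answer contains.

### 4.2 Non-Convex Setting

**Theorem 2.** *Let $d\ge2$, $n\ge4$ and $\min\{L,\delta^0\}\ge C\varepsilon$. Then*
$$\mathcal C_{\rm nc}\ \ge\ c\,d\,\frac{\delta^0}{\varepsilon}\min\Big\{n,\frac{L^2}{\varepsilon^2}\Big\}.$$
*This holds even if $f$ is promised to be g-convex.*

### 4.3 The Hard Instance

Both theorems follow from one construction.

**Proposition 1.** *There is an absolute constant $C_*\ge120$ with the following property. Let $d\ge2$, $n\ge4$, $1\le\bar n\le n$ and $T\ge C_*$. There are random smooth functions $F_1,\dots,F_n$ on $\mathbb H^d$, with average $F$, and a random point $\bar x\in B(x^0,T)$ such that:*

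1. *Almost surely, $\|\nabla^2F_i\|\le C_*\sqrt{\bar n}$ everywhere, for all $i$.*
2. *Almost surely, $F$ is g-convex, $F(x^0)-\inf F\le T$, and $F(x)-F(\bar x)\ge\frac12\operatorname{dist}(x,\bar x)-1$ for all $x$.*
3. *A protocol that outputs a point of $B(\bar x,T/4)$ with probability at least $2/3$ sends at least $\bar n\,dT/C_*$ bits in expectation.*

The point $\bar x$ is a random leaf of a tree with depth $\Theta(T)$ and degree $e^{\Theta(d)}$. The function $F$ is a known function plus one localized signal for each ancestor of the leaf. Every worker receives these signals together with noise at every node. The noise is about $\sqrt{\bar n}$ times larger than the signal and sums to zero. We show that a protocol must spend about $\bar n$ bits to double its chance of locating the leaf.

The exact gradient $\nabla F(x^0)$ determines $\bar x$, so this family is easy for an exact first-order oracle. Its difficulty lies entirely in communication.

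## 5 Riemannian MARINA with Finitely Many Bits

To compare (2) with our bounds, we round the transmitted coordinates, as in QSGD (Alistarh et al., 2017). Fix a public orthonormal basis of each tangent space. The compressor $\mathcal Q_{\pi,a}$ selects each coordinate independently with probability $\pi$, using shared randomness. It rounds each selected coordinate without bias to an adjacent multiple of $a/\sqrt d$ and divides the result by $\pi$. The other coordinates become zero. All calls are independent.

> **Algorithm 1 (Finite-bit R-MARINA).**
>
> **Parameters:** $0<\sigma\le L$, $\ \bar n=\min\{n,32L^2/\sigma^2\}$, $\ p=\bar n^{-1/2}$, $\ \eta=1/(3L)$.
>
> Write $\operatorname{Sync}(x)=\frac1n\sum_i\mathcal Q_{\bar n/n,\ \sigma\sqrt{\bar n}}(\nabla f_i(x))$, and set $g^0=\operatorname{Sync}(x^0)$.
>
> For $k=0,\dots,K-1$:
> 1. Set $x^{k+1}=\operatorname{Exp}_{x^k}(-\eta g^k)$.
> 2. Flip one shared coin. With probability $p$, set $g^{k+1}=\operatorname{Sync}(x^{k+1})$. Otherwise set
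> $$g^{k+1}=\Gamma_{x^k}^{x^{k+1}}g^k+\frac1n\sum_i\mathcal Q_{\sqrt{\bar n}/n,\ L\eta\|g^k\|}\big(\nabla f_i(x^{k+1})-\Gamma_{x^k}^{x^{k+1}}\nabla f_i(x^k)\big).$$

If $g^k=0$, the differences vanish and are not sent.

**Theorem 3.** *In the parameter ranges of Theorems 1 and 2 respectively, Algorithm 1 gives*
$$\mathcal C_{\rm sc}\le Cd\min\Big\{\sqrt n\,\kappa,\frac{\kappa^2}{\zeta\sqrt\varepsilon}\Big\}\log\frac1\varepsilon\,\log\Big(2+\frac{\kappa}{\zeta\sqrt{n\varepsilon}}\Big),$$
$$\mathcal C_{\rm nc}\le Cd\,\frac{L\delta^0}{\varepsilon^2}\min\Big\{\sqrt n,\frac L\varepsilon\Big\}\log\Big(2+\frac{L}{\varepsilon\sqrt n}\Big).$$
*In the range of Theorem 1, a cutting-plane protocol gives $\mathcal C_{\rm sc}\le Cnd^3(\zeta+\log\kappa)\log\kappa$.*

Combining the three theorems yields the following.

**Corollary 1.** *In the range of Theorem 1, let $\varepsilon=1/25$ and $\kappa=\mathcal O(\sqrt n\,\zeta)$. Then $\mathcal C_{\rm sc}=\Theta(d\kappa^2/\zeta)$. In particular, for all $d\ge2$, $n\ge4$ and $\kappa\ge C\sqrt n$, there is a radius $R\asymp\kappa/\sqrt n$ for which*
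$$\mathcal C_{\rm sc}=\Theta(d\sqrt n\,\kappa).$$

Thus no curvature-free guarantee can improve the term $d\sqrt n\,\kappa$, whether through momentum, local training, second-order information or better coding.

**Corollary 2.** *For fixed $d$, the bound of Theorem 1 is tight within a factor $\mathcal O(\log^2\kappa)$ throughout its range.*

At constant accuracy, and up to logarithms, the cost in fixed dimension first grows like $n\zeta$. It peaks at the R-MARINA rate when $\zeta\asymp\kappa/\sqrt n$, and then falls like $\kappa^2/\zeta$.

**Corollary 3.** *Let $d\ge2$, $n\ge4$ and $L\delta^0/\varepsilon^2\ge C\sqrt n$. On hyperbolic space of a suitable curvature $-\Theta(L^2/(n\varepsilon^2))$,*
$$\mathcal C_{\rm nc}=\Theta\big(d\sqrt n\,L\delta^0/\varepsilon^2\big).$$

## 6 Conclusion

The leading terms in the communication cost of R-MARINA are optimal among all protocols, already on the hyperbolic plane and for g-convex objectives. We have not optimized the constants, which are very large.

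Two questions remain. When $\zeta\ll\kappa/\sqrt n$, our bounds can differ by a factor $d^2$, apart from logarithms. Also, our local functions are non-convex, and the complexity may be lower when every $f_i$ is g-convex.

---

## A Extended Related Work

### A.1 Riemannian Optimization

The use of exponential volume growth in lower bounds is due to Hamilton and Moitra (2021). Criscitiello and Boumal (2022, 2023) extended it to exact oracles by perturbing squared distances with bump functions. Criscitiello (2026) and Wu et al. (2026) give tight query bounds for Lipschitz problems. These works count queries to a single function. We borrow the volume argument and the idea of perturbing a distance-like function.

### A.2 Variance Reduction

Peng, Tang and Jia (2026) prove that PAGE (Li et al., 2021) is query-optimal under individual smoothness in high-dimensional Euclidean space. They hide a signal of relative size $n^{-1/2}$ in components with an exactly prescribed average, and we use the same balance. Their argument counts adaptive queries, while our workers see their whole functions.

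### A.3 Communication Compression

Braverman et al. (2016) prove broadcast lower bounds for statistical estimation. Their inputs are independent given the parameter, which fails for zero-sum noise. Bounding the measure of rectangles is a standard method in communication complexity. Brascamp–Lieb inequalities and their tensorization are used for strong converses by Liu et al. (2020). To our knowledge, the truncation in Lemma 3 and the construction in Appendix C are new.

## B Bounded Zero-Sum Noise

In this appendix $n$ is a positive multiple of $4$, and
$$p_1=\frac n{n-1},\qquad p_2=\frac n{n-2}.$$
Let $E$ be a finite-dimensional Euclidean space with standard Gaussian measure $\gamma$ and density $\varphi$. Write $\|\cdot\|_q$ for the norm of $L^q(\gamma)$. For independent $G_i\sim\gamma$ with average $\bar G$, let $P_\theta$ be the joint law of
$$\xi_i=\sqrt{p_1}\,(G_i-\bar G)+\theta,\qquad i=1,\dots,n.$$
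Each $\xi_i$ has law $\mathcal N(\theta,I)$, and their average is exactly $\theta$. We abbreviate $\prod_ig_i(\xi_i)$ to $\prod_ig_i$.

**Lemma 1.** *For measurable $g_i\ge0$,*
$$\int\prod_ig_i\,dP_\theta\le e^{(n-1)|\theta|^2/2}\prod_i\|g_i\|_{p_1}.$$

*Proof.* On $V=\{x\in E^n:\sum_ix_i=0\}$ define $B_ix=\sqrt{p_1}\,x_i$. Then $B_iB_i^*=I$ and $\sum_ip_1^{-1}B_i^*B_i=I_V$. Apply Fact 1 of Appendix F to the functions $(g_i^{p_1}\varphi)(\cdot+\theta)$. Since $\sum_ix_i=0$,
$$\prod_i\varphi(B_ix+\theta)^{1/p_1}=(2\pi)^{-\dim V/2}e^{-|x|^2/2}\,e^{-(n-1)|\theta|^2/2}.$$
The vector $(G_i-\bar G)_i$ is standard Gaussian on $V$, so the claim follows. ∎

Gaussian noise at exponentially many nodes would occasionally violate smoothness. Plain truncation would lose a factor in Lemma 1 at every node. We instead reweight by near-extremizers among truncated functions. The next lemma shows that near-extremizers leave room for a signal.

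**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $E=\mathbb R$, $d\ge1$ and $\vartheta=e^{-C_1d}$. Let $u_i\ge0$ satisfy $\|u_i\|_{p_2}=1$, and put $W(t)=\int\prod_iu_i\,dP_t$. If $W(0)\ge1-\vartheta$, then $W(t)\ge1/2$ whenever $nt^2\le d$.*

*Proof.* The constants $C$ below do not depend on $C_1$, and we may assume that $\vartheta$ is small.

*Step 1: the functions are close to one on average.* Hölder's inequality gives $\|u_i\|_{p_1}\le\|u_i\|_1^{1/2}\le1$. By Lemma 1, $\prod_i\|u_i\|_1\ge(1-\vartheta)^2$, and so $\sum_i(1-\|u_i\|_1)\le4\vartheta$. Define
$$\psi(u)=\frac{u^{p_2}-1-p_2(u-1)}{p_2-1},\qquad\psi^*(y)=\Big(1+\frac{2y}n\Big)^{n/2}-1-y.$$
Since $\int\psi(u_i)\,d\gamma=\frac n2(1-\|u_i\|_1)$, we have $\frac1n\sum_i\int\psi(u_i)\,d\gamma\le2\vartheta$.

For $u,y\ge0$ we have $|u-1|y\le\psi(u)+\psi^*(y)$. For $u\ge1$ this is the Fenchel–Young inequality. For $u<1$ it follows from $\psi(u)\ge\psi(2-u)$, which holds because $\psi''$ is nonincreasing.

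Apply this inequality with $\sqrt\vartheta\,y(x)$ in place of $y$, where $y(x)=\frac18(1+x^2)e^{x^2/(2n)}$. The polynomial $\psi^*$ has nonnegative coefficients and starts in degree two, so
$$\psi^*(\sqrt\vartheta\,y(x))\le\vartheta\,\psi^*(y(x))\le\vartheta\,e^{x^2/4+(1+x^2)/8}.$$
The last function is $\gamma$-integrable. Hence
$$\frac1n\sum_i\int|u_i-1|(1+x^2)e^{x^2/(2n)}\,d\gamma\le C\sqrt\vartheta.\tag{3}$$

Put $h_i(x)=u_i(\sqrt{p_1}x)/Z_i$, with $Z_i$ chosen so that $\int h_i\,d\gamma=1$. The density of $\mathcal N(0,p_1)$ relative to $\gamma$ is $p_1^{-1/2}e^{x^2/(2n)}$. Thus $Z_i\ge p_1^{-1/2}\|u_i\|_1\ge1/2$, and $|Z_i-1|$ is at most the $i$-th integral in (3). Therefore
$$e_i:=\int|h_i-1|(1+x^2)\,d\gamma\quad\text{satisfies}\quad\frac1n\sum_ie_i\le C\sqrt\vartheta.$$

Let $X_i\sim h_i\gamma$ be independent, and let $\rho$ be the density of $n^{-1/2}\sum_iX_i$. It is continuous, being a rescaled convolution of $n$ functions in $L^{p_1}(\mathbb R)$. Writing out the convolution gives
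$$\rho(s)\ \propto\ e^{-s^2/2}\,W\big(s/\sqrt{n-1}\big).\tag{4}$$
By Lemma 1 the right side is at most $1$. Hence $\rho(0)\ge(1-\vartheta)\sup\rho$.

*Step 2: low frequencies.* Couple each $X_i$ maximally with a standard Gaussian $G_i$, independently over $i$. Then $\mathbb E(X_i-G_i)^2\le2e_i$. So $n^{-1/2}\sum_i(X_i-G_i)$ has some mean $b$ and variance at most $C\sqrt\vartheta$. The characteristic function of $\rho$ therefore satisfies
$$|\hat\rho(\omega)-e^{\mathrm ib\omega-\omega^2/2}|\le C|\omega|\vartheta^{1/4}.$$

*Step 3: high frequencies.* At least $3n/4$ indices have $e_i\le\alpha$, where $\alpha=C\sqrt\vartheta$. Call them good. Let $\phi_i$ be the characteristic function of $X_i$. For good $i$, the difference $\Delta=\phi_i(\omega)-e^{-\omega^2/2}$ obeys
$$|\Delta|\le\alpha,\qquad|\operatorname{Re}\Delta|\le\alpha\omega^2,\qquad|\operatorname{Im}\Delta|\le\alpha|\omega|.$$
Use the last two bounds for $|\omega|\le1$ and the first otherwise. This gives $|\phi_i(\omega)|\le\max\{e^{-\omega^2/4},5\alpha\}$.

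Now $\hat\rho(\omega)=\prod_i\phi_i(\omega/\sqrt n)$. Where $e^{-\omega^2/(4n)}\ge5\alpha$, we get $|\hat\rho(\omega)|\le e^{-3\omega^2/16}$.

On the remaining frequencies, bound $n/4$ good factors by $5\alpha$ and apply Hölder's inequality to $n/2$ other factors. Since $\varphi(x)^{p_2}\le\varphi(\sqrt{p_1}x)$, every $h_i\varphi$ has norm at most $C$ in $L^{p_2}(\mathbb R)$. By Fact 3, every $\phi_i$ has norm at most $C$ in $L^{n/2}(\mathbb R)$. So these frequencies contribute at most $\sqrt n\,(C\alpha)^{n/4}\le C\alpha$ to $\int|\hat\rho|$.

*Step 4: inversion.* Splitting the Fourier integral at $|\omega|=\Omega=\vartheta^{-1/16}$ gives
$$\sup_s|\rho(s)-\varphi(s-b)|\le C(\Omega^2\vartheta^{1/4}+\Omega^{-2}+\alpha)\le C\vartheta^{1/8}.$$
Since $\rho(0)\ge(1-\vartheta)\rho(b)$, this forces $b^2\le C\vartheta^{1/8}$. Hence $\sup|\rho-\varphi|\le C\vartheta^{1/16}$. For $nt^2\le d$, relation (4) yields
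$$W(t)\ge(1-\vartheta)\,\frac{\varphi(0)-C\vartheta^{1/16}e^{d/2}}{\varphi(0)+C\vartheta^{1/16}}.$$
This is at least $1/2$ when $C_1$ is large. ∎

**Lemma 3.** *There is an absolute constant $C_2$ with the following property. Let $d\ge1$ and $\iota>0$. Let $U\subseteq E$ be closed, symmetric and convex, with $\gamma(U)\ge1-e^{-C_2d}$. There are probability measures $\nu_1,\dots,\nu_n$ on $U$ and, for every $\theta$ with $n|\theta|^2\le d$, a probability measure $\tilde P_\theta$ on $\{\xi\in U^n:\frac1n\sum_i\xi_i=\theta\}$ such that*
$$\int\prod_ig_i\,d\tilde P_\theta\le c_\theta\prod_i\|g_i\|_{L^{p_2}(\nu_i)}\quad\text{for all measurable }g_i\ge0.\tag{5}$$
*Here $c_0=1+\iota$, and $c_\theta=4e^{d/2}$ for $\theta\ne0$.*

*Proof.* Take $\vartheta$ from Lemma 2 and choose $C_2$ so that $\gamma(U)^2\ge1-\vartheta/4$. We may assume $\iota\le\vartheta/4$. Define
$$M=\sup\Big\{\int\prod_iw_i\,dP_0:\ w_i\ge0,\ w_i=0\text{ outside }U,\ \|w_i\|_{p_2}=1\Big\}.$$
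Lemma 1 gives $M\le1$. Testing with normalized indicators of $U$ and using Fact 2 gives $M\ge\gamma(U)^{n-n/p_2}=\gamma(U)^2$.

Choose admissible $w_i$ such that $W_\theta=\int\prod_iw_i\,dP_\theta$ satisfies $W_0\ge M/(1+\iota)$. Then $W_0\ge1-\vartheta/2$.

We claim that $W_\theta\ge1/4$ when $0<n|\theta|^2\le d$. Split $E=\mathbb R\theta\oplus\theta^\perp$, so that $P_\theta=P_{|\theta|}\otimes P_0^\perp$. Write $w_i(t,y)=a_i(y)u_i^y(t)$, where $a_i(y)=\|w_i(\cdot,y)\|_{p_2}$. Then $\|a_i\|_{p_2}=1$, so the measure $\Lambda=(\prod_ia_i)P_0^\perp$ has mass at most one by Lemma 1. Moreover,
$$W_0=\int W^{\mathbf y}(0)\,d\Lambda(\mathbf y),\qquad W_\theta=\int W^{\mathbf y}(|\theta|)\,d\Lambda(\mathbf y),$$
where $W^{\mathbf y}$ is the function of Lemma 2 for the slices $u_i^{y_i}$. We have $W^{\mathbf y}(0)\le1$ and $W_0\ge1-\vartheta/2$. So the set where $W^{\mathbf y}(0)\ge1-\vartheta$ has $\Lambda$-measure at least $1/2$. Lemma 2 now proves the claim.

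Set $\nu_i=w_i^{p_2}\gamma$ and $\tilde P_\theta=W_\theta^{-1}(\prod_iw_i)P_\theta$. Then $\|g_iw_i\|_{p_2}=\|g_i\|_{L^{p_2}(\nu_i)}$. For $\theta=0$, inequality (5) follows from the definition of $M$ applied to the functions $g_iw_i$. For $\theta\ne0$, it follows from Lemma 1 and the claim. ∎

Inequality (5) tensorizes: if it holds on two blocks, it holds for the product measures with the product of the constants. To see this, apply it in the second block with the first fixed. Then apply it in the first block to the resulting partial norms.

## C The Hard Instance

### C.1 Construction

We use the Klein model $\mathbb H^d=\{x\in\mathbb R^d:|x|<1\}$, with $x^0=0$. The symbols $|\cdot|$, $x\cdot y$ and $D$ refer to the Euclidean structure. For a tangent vector $u$ at $x$, put $s=1-|x|^2$ and $\beta=(x\cdot u)/s$. Then
$$\|u\|^2=\frac{|u|^2}s+\beta^2,\qquad\cosh\operatorname{dist}(x,y)=\frac{1-x\cdot y}{\sqrt{(1-|x|^2)(1-|y|^2)}},$$
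$$\nabla^2\phi[u,u]=D^2\phi[u,u]-2\beta\,D\phi[u].\tag{6}$$
Write $\ell_y=\log\cosh\operatorname{dist}(\cdot,y)$. Formula (6) gives $\nabla^2\ell_0[u,u]=|u|^2/s$. By homogeneity, $0\preceq\nabla^2\ell_y\preceq I$ for every $y$.

**The tree.** Let $\lambda=e^{-30}$, $r_k=\lambda^k$ and $N=\lceil e^{12d}\rceil$. Let $m$ be the largest even integer with $30m\le T$. Then $30m\ge T/2$.

Take the complete $N$-ary tree of depth $m$, and assign a unit vector $c_v$ to each node $v$. For a node of depth $k$, the vectors of its children must lie within $r_k$ of $c_v$ and be more than $12r_{k+1}$ apart. This is possible because the spherical cap of radius $r_k$ projects onto a set containing a $(d-1)$-ball of radius $r_k/2$. By a volume argument, that ball holds at least $(24\lambda)^{-(d-1)}\ge N$ points with the required separation.

Descendants of a depth-$k$ node $v$ lie within $2r_k$ of $c_v$. Consequently,
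$$\text{nodes with different depth-}k\text{ ancestors are more than }8r_k\text{ apart.}\tag{7}$$
Let $\mathcal Z$ be the set of leaf vectors, and let $v_k(z)$ be the depth-$k$ ancestor of $z\in\mathcal Z$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,9]$ and $0$ on $[16,\infty)$. For $v$ of depth $k$, put
$$\chi_v(x)=\chi(|x-c_v|^2/r_k^2),\qquad\Omega_v=\{x\in\mathbb H^d:|x-c_v|\le4r_k\}.$$
By (7), the sets $\Omega_v$ at a given depth are disjoint. At the root, $\chi_v\equiv1$.

**The objective.** Let $\tau=4r_m^2$ and $x_z=z/(1+\tau)$. Then $\operatorname{dist}(0,x_z)=\frac12\log(1+2/\tau)\le30m\le T$.

Let $A\ge2$ be an absolute constant, fixed in Lemma 4. Put $a_k=A/r_k^2$ for $1\le k\le m$, and $a_{m+1}=\infty$. Define
$$H_0(t)=\int_0^{a_1}e^{-a(1+\tau)}(e^{at}-1)\frac{da}a,\qquad H_k(t)=\int_{a_k}^{a_{k+1}}e^{-a(1+\tau-t)}\frac{da}a\quad(1\le k\le m),$$
$$F^z(x)=\ell_0(x)-\frac34\sum_{k=0}^m\chi_{v_k(z)}(x)\,H_k(x\cdot z).$$

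### C.2 Convexity

**Lemma 4.** *If $A$ is a large enough absolute constant, then $F^z$ satisfies part 2 of Proposition 1 with $\bar x=x_z$.*

*Proof.* The constants in this proof do not depend on $A$. Put
$$q=1+\tau-x\cdot z=\tau+\tfrac12(s+|x-z|^2).$$
Frullani's integral gives $\sum_kH_k(x\cdot z)=-\log q+\text{const}$. Also $\ell_{x_z}=\ell_0+\log q+\text{const}$. Hence
$$F^z=\tfrac14\ell_0+\tfrac34\ell_{x_z}+\tfrac34\sum_{k=1}^me_k+\text{const},\qquad e_k=(1-\chi_{v_k(z)})H_k(x\cdot z).\tag{8}$$

*Available convexity.* Let $J_0=\nabla^2\ell_0[u,u]=|u|^2/s$ and $J_z=\nabla^2\ell_{x_z}[u,u]\ge0$. Define
$$\rho=\frac sq\in(0,2),\qquad b=\frac{(z-x)\cdot u}q,\qquad\alpha=\frac{z\cdot u}q=\rho\beta+b.$$
Since $2-\rho\ge|x-z|^2/q$, we have $b^2\le\rho(2-\rho)J_0\le J_0$. This also gives $2|\beta b|\le\frac12\rho(2-\rho)\beta^2+2J_0$. By (6), $J_z=J_0+\alpha(2\beta-\alpha)$, so
$$J_z=J_0+\rho(2-\rho)\beta^2+2(1-\rho)\beta b-b^2\ \ge\ \tfrac12\rho(2-\rho)\beta^2-2J_0.\tag{9}$$

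*Size of the errors.* Fix $k\ge1$ and put $t=t_k=q/r_k^2$. If $|x-z|<r_k$, then $e_k$ vanishes near $x$. Otherwise $t\ge1/2$ and $2-\rho\ge1/t$. In that case, for $j=0,1,2$,
$$q^j|H_k^{(j)}(x\cdot z)|\le\int_{At}^\infty y^{j-1}e^{-y}dy\le Ce^{-At/2},\qquad|D^j\chi_{v_k(z)}[u^j]|\le C\Big(\frac{\sqrt t\,|u|}{\sqrt q}\Big)^j.$$
The product rule gives $|D^je_k[u^j]|\le Cte^{-At/2}\,\Xi^j$, where
$$\Xi=\frac{|u|}{\sqrt q}+|\alpha|\le3\sqrt\rho\,\big(\sqrt{J_0}+\sqrt\rho\,|\beta|\big).$$
Thus $\Xi^2+|\beta|\Xi\le C(J_0+\rho\beta^2)$. By (9) and $2-\rho\ge1/t$, we have $\rho\beta^2\le t(2J_z+4J_0)$. Formula (6) now yields
$$|\nabla^2e_k[u,u]|\le Ct^2e^{-At/2}(J_0+J_z).$$

The contributing values $t_k$ are at least $1/2$ and belong to a geometric sequence of ratio $\lambda^{-2}$. So for large $A$,
$$\sum_k|e_k|\le\tfrac1{10},\qquad\sum_k|\nabla^2e_k[u,u]|\le\tfrac1{10}(J_0+J_z).$$
By (8), $F^z$ is g-convex.

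Finally, $\ell_0$ is $1$-Lipschitz and $\log\cosh t\ge t-\log2$. Therefore
$$F^z(x)-F^z(x_z)\ge\tfrac12\operatorname{dist}(x,x_z)-\tfrac34\log2-\tfrac15\ge\tfrac12\operatorname{dist}(x,x_z)-1.$$
Also $F^z(0)-F^z(x_z)\le T/2+1/5$, so $F^z(0)-\inf F^z\le T$. ∎

### C.3 Smoothness of the Noise

Each $H_k$ has a power series $\sum_jb_{kj}t^j$ with $b_{kj}\ge0$. The series is entire for $k<m$, and converges for $|t|<1+\tau$ when $k=m$. Define the Hilbert-space-valued map $\Psi_k(x)=(\sqrt{b_{kj}}\,x^{\otimes j})_{j\ge0}$. It satisfies $\langle\Psi_k(x),\Psi_k(y)\rangle=H_k(x\cdot y)$.

For $v$ of depth $k$, let $E_v$ be the finite-dimensional span of $\{\Psi_k(z):z\in\mathcal Z\}$. Note that $|\Psi_k(z)|^2=H_k(1)\le C_3$ for an absolute constant $C_3$. To $\xi\in E_v$ we attach the function
$$\phi_{v,\xi}(x)=\chi_v(x)\langle\xi,\Psi_k(x)\rangle.$$

**Lemma 5.** *There are closed symmetric convex sets $U_v\subseteq E_v$ with $\gamma(U_v)\ge1-e^{-C_2d}$ such that, for every choice of $\xi_v\in U_v$,*
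$$\Big\|\nabla^2\sum_v\phi_{v,\xi_v}\Big\|\le C\sqrt d\quad\text{on }\mathbb H^d.$$

*Proof.* Fix $v$ of depth $k$, and write $r=r_k$ and $h=s/r^2$. Let $S$ be the linear map that multiplies $c_v$ by $r^2$ and $c_v^\perp$ by $r$.

*Derivative bounds.* For $x\in\Omega_v$ and a Euclidean unit vector $w$,
$$|x\cdot Sw|\le|c_v\cdot Sw|+|x-c_v||Sw|\le5r^2.$$
So for complex $\omega$ with $|\omega|\le1/4$, the Hermitian norm satisfies $|x+\omega Sw|^2\le1-s+3r^2$. By Cauchy–Schwarz,
$$|\langle\xi,\Psi_k(x+\omega Sw)\rangle|^2\le|\xi|^2H_k(1-s+3r^2)\le C|\xi|^2e^{-2h}.$$
The last inequality holds for $k=0$ because $h\le1$. It holds for $1\le k<m$ because $2\le ar^2\le A/\lambda^2$ in the integral. It holds for $k=m$ because $ar^2\ge2$ and $\tau=4r^2$.

Put $\tilde\phi_\xi(y)=\phi_{v,\xi}(c_v+Sy)$. The rescaled cutoff has bounded derivatives, since $\|S\|\le r$. Cauchy's estimates in $\omega$, polarization and the product rule give
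$$\|D^j\tilde\phi_\xi(y)\|\le C|\xi|e^{-h},\qquad j\le3,\quad x=c_v+Sy\in\Omega_v.\tag{10}$$

*The set $U_v$.* We have $-2y\cdot c_v=h+|x-c_v|^2/r^2$. Hence the rescaled domain is covered by the convex slabs
$$Y_l=\{y:\ c_v+Sy\in\Omega_v,\ l\le-y\cdot c_v\le l+1\},\qquad l=0,1,\dots$$
Each has diameter at most $9$, and $2l-16\le h\le2l+2$ on $Y_l$. Define the seminorm
$$\mathsf N_v(\xi)=\sum_le^l\sup_{y\in Y_l}\big(\|D\tilde\phi_\xi(y)\|+\|D^2\tilde\phi_\xi(y)\|\big),$$
where empty slabs are omitted. By (10), $\mathsf N_v(\xi)\le C|\xi|$.

Let $G$ be standard Gaussian in $E_v$ and let $j\in\{1,2\}$. Consider the Gaussian process $D^j\tilde\phi_G(y)[w^j]$, indexed by $y\in Y_l$ and $|w|\le1$. It vanishes at $w=0$. By (10), its increments have standard deviation at most $Ce^{-2l}(|y-y'|+|w-w'|)$. Fact 4 bounds its expected absolute supremum by $Ce^{-2l}\sqrt d$. Thus $\mathbb E\,\mathsf N_v(G)\le C\sqrt d$.

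By Gaussian concentration, $U_v=\{\mathsf N_v\le C\sqrt d\}$ has the required measure for a large enough $C$.

*Summation over nodes.* Let $\|u\|=1$ at $x\in\Omega_v$. Then $|u|\le\sqrt s$ and $|x\cdot u|\le s$, so
$$|S^{-1}u|\le\frac{|u|}r+\frac{|c_v\cdot u|}{r^2}\le5\sqrt h+h.$$
For $\xi\in U_v$, formula (6) and $|\beta|\le1$ give
$$\|\nabla^2\phi_{v,\xi}(x)\|\le C\sqrt d\,(\sqrt h+h^2)e^{-h/2}.$$
At a given $x$, at most one node of each depth contributes. The values $h=s/r_k^2$ form a geometric sequence, so these bounds sum to at most $C\sqrt d$. ∎

### C.4 Proof of Proposition 1

First suppose that $\bar n=n$ and that $n$ is a multiple of $4$.

**The inputs.** Let $\varsigma=\sqrt{C_3n/d}$. For $z\in\mathcal Z$ define
$$\theta_v(z)=\begin{cases}-\dfrac3{4\varsigma}\Psi_k(z)&\text{if }v=v_k(z)\text{ for some }k,\\[4pt]0&\text{otherwise.}\end{cases}$$
Then $n|\theta_v(z)|^2\le d$. Apply Lemma 3 to each $U_v$, with $\iota$ equal to the reciprocal of the number of nodes. This gives measures $\nu_i^v$ and $\tilde P_\theta^v$.

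Draw $z$ uniformly from $\mathcal Z$, and draw $(\xi_{i,v})$ from $\mathbf P_z=\bigotimes_v\tilde P^v_{\theta_v(z)}$. Set
$$F_i=\ell_0+\varsigma\sum_v\phi_{v,\xi_{i,v}},\qquad\bar x=x_z.$$
The average of the $F_i$ is exactly $F^z$, so Lemma 4 gives part 2. Lemma 5 gives $\|\nabla^2F_i\|\le1+C\varsigma\sqrt d\le C\sqrt n$, which is part 1.

**Rectangles.** Let $\nu=\bigotimes_i\bigotimes_v\nu_i^v$. This probability measure does not depend on $z$. A rectangle is a set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, where $\mathcal A_i$ is a set of inputs of worker $i$. Tensorize (5) and apply it to the indicators of the $\mathcal A_i$. Only $m+1$ nodes carry a signal, so
$$\mathbf P_z(\mathcal A)\le e\,(4e^{d/2})^{m+1}\nu(\mathcal A)^{1-2/n}\le e^{3dm}\,\nu(\mathcal A)^{1-2/n}.\tag{11}$$

**Outputs.** If $z$ and $z'$ have different ancestors at depth $m/2$, then (7) gives
$$\cosh\operatorname{dist}(x_z,x_{z'})=1+\frac{|z-z'|^2}{2\tau(2+\tau)}>\lambda^{-m}.$$
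So $\operatorname{dist}(x_z,x_{z'})>30m\ge T/2$. Any fixed output is therefore within $T/4$ of $x_z$ for at most a fraction $N^{-m/2}\le e^{-6dm}$ of the leaves.

**Counting.** Suppose that a protocol succeeds with probability $2/3$ and sends $B$ bits in expectation. Abort it if it tries to send more than $3B$ bits. By Markov's inequality it still succeeds with probability $1/3$. Fix its randomness so that this remains true.

The transcripts now partition the product input space into at most $2^{3B}$ rectangles, each with a fixed output. If the protocol is undefined on some inputs, extend it arbitrarily within the bit limit. By (11), Hölder's inequality and $\sum_{\mathcal A}\nu(\mathcal A)=1$,
$$\frac13\le e^{-6dm}e^{3dm}\sum_{\mathcal A}\nu(\mathcal A)^{1-2/n}\le e^{-3dm}\,2^{6B/n}.$$
Hence $B\ge ndm/3\ge ndT/180$, which is part 3.

**General $\bar n$.** Let $n'=4\max\{1,\lfloor\bar n/4\rfloor\}$. Then $n'\le n$ and $\bar n/2\le n'\le4\bar n$. Build the instance for $n'$ workers. Give each of its functions to $\lfloor n/n'\rfloor$ of the $n$ workers, multiplied by $n/(n'\lfloor n/n'\rfloor)\le2$. Give zero to the remaining workers.

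The average is unchanged, and the $n'$ workers can simulate any protocol for the $n$ workers at no extra cost. The proposition follows for large $C_*$. ∎

## D Lower Bounds: Proofs

**Proof of Theorem 1.** With $r=\operatorname{dist}(x,x^0)$, define
$$h(x)=3R\sqrt{R^2+r^2}-3R^2,\qquad\text{so that }0\le h\le\tfrac32r^2.$$
The radial and tangential eigenvalues of $\nabla^2h$ are
$$\frac{3R^3}{(R^2+r^2)^{3/2}}\qquad\text{and}\qquad\frac{3Rr\coth r}{\sqrt{R^2+r^2}}.$$
They lie in $(0,6R]$ everywhere and are at least $1$ on $\mathcal X$.

Let $T_-=\max\{C_*,R\sqrt{\varepsilon/8}\}$ and $T_+=R/14$. The hypotheses give $T_-\le T_+$ and $T_-\le C_*R\sqrt\varepsilon$. For $T\in[T_-,T_+]$, apply Proposition 1 with
$$\bar n=\min\Big\{n,\Big(\frac{\kappa}{48C_*T}\Big)^2\Big\}\ge1,\qquad\text{and set}\qquad f_i=\mu(24T\,F_i+h).$$
Then $\|\nabla^2f_i\|\le\mu(\kappa/2+6R)\le L$. The average $f$ is g-convex, and it is $\mu$-strongly g-convex on $\mathcal X$. Its initial gap is at most $24\mu T^2\le\delta^0$.

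If $\operatorname{dist}(x,\bar x)>T/4$, then
$$f(x)-f(\bar x)\ge\mu\big(3T^2-24T-\tfrac32T^2\big)>\mu T^2\ge\varepsilon\delta^0.$$
So $f$ has a minimizer in $B(\bar x,T/4)\subset B(x^0,R/2)$, and Assumption 3 holds. Every acceptable output also lies in $B(\bar x,T/4)$. Proposition 1 gives
$$\mathcal C_{\rm sc}\ge c\,d\min\{nT,\kappa^2/T\}.$$
Choose $T$ to be the point of $[T_-,T_+]$ closest to $\kappa/\sqrt n$. The minimum then equals $nT_+$, $\sqrt n\,\kappa$ or $\kappa^2/T_-$, which proves the theorem. ∎

**Proof of Theorem 2.** Apply Proposition 1 with $T=\delta^0/(5\varepsilon)$ and $\bar n=\min\{n,(L/(5C_*\varepsilon))^2\}$, and set $f_i=5\varepsilon F_i$. Assumptions 1 and 2 hold. If $\operatorname{dist}(x,\bar x)>T/4$, convexity gives
$$\|\nabla f(x)\|\ge\frac{f(x)-f(\bar x)}{\operatorname{dist}(x,\bar x)}\ge5\varepsilon\Big(\frac12-\frac4T\Big)>\varepsilon.$$
Thus every acceptable output lies in $B(\bar x,T/4)$, and part 3 of Proposition 1 applies. ∎

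## E Upper Bounds: Proofs

**Proof of Theorem 3.** The analysis of Algorithm 1 follows the Lyapunov argument of Li et al. (2021), Gorbunov et al. (2021) and Demidovich et al. (2024).

*Cost.* The compressor is unbiased, and
$$\mathbb E\|\mathcal Q_{\pi,a}(y)-y\|^2\le\Big(\frac1\pi-1\Big)\|y\|^2+\frac{a^2}{4\pi}.$$
Encode each transmitted integer $j$ by a prefix code of length $\mathcal O(\log(2+|j|))$. By Jensen's inequality, one call costs $\mathcal O(\pi d\log(2+\|y\|/a))$ bits in expectation. Lemma 6 gives $\|\nabla f_i\|\le4L$, and each gradient difference has norm at most $L\eta\|g^k\|$. For $K\ge\sqrt{\bar n}$, the expected total is therefore
$$\mathcal O\Big(Kd\sqrt{\bar n}\,\log\Big(2+\frac L{\sigma\sqrt n}\Big)\Big).\tag{12}$$

*Recursion.* The mean squared error of $\operatorname{Sync}$ is at most $\sigma^2$. Put $e^k=\|g^k-\nabla f(x^k)\|^2$, and let $\mathbb E_k$ denote expectation given the history up to $g^k$. Independence of the compressors and smoothness give
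$$\mathbb E_ke^{k+1}\le(1-p)e^k+2pL^2\eta^2\|g^k\|^2+p\sigma^2,$$
$$f(x^{k+1})\le f(x^k)-\tfrac\eta2\|\nabla f(x^k)\|^2-\tfrac\eta2(1-L\eta)\|g^k\|^2+\tfrac\eta2e^k.$$
Define $\Phi^k=f(x^k)-f^*+\frac\eta pe^k$. Since $L\eta=1/3$,
$$\mathbb E_k\Phi^{k+1}\le\Phi^k-\tfrac\eta2\|\nabla f(x^k)\|^2-\tfrac\eta2e^k+\eta\sigma^2.\tag{13}$$
Moreover $\eta\sigma^2/p\le2\sigma$, so $\mathbb E\Phi^0\le\delta^0+2\sigma$.

*Non-convex case.* Take $\sigma=\varepsilon/4$ and $K=\lceil45L\delta^0/\varepsilon^2\rceil\ge\sqrt{\bar n}$. Let $\hat x$ be uniform on $x^0,\dots,x^{K-1}$. Summing (13) gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{9L\delta^0}K+2\sigma^2\le\frac{\varepsilon^2}3.$$
Markov's inequality and (12) prove the bound.

*Strongly convex case.* For all $x$,
$$\|\nabla f(x)\|^2\ge2\mu\min\{f(x)-f^*,\delta^0\}.$$
On $B(x^*,R/2)$ this follows from strong convexity. Outside that ball, the slope of $f$ along the geodesic from $x^*$ is at least $\mu R/2$.

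Take $\sigma=10^{-4}\mu R\sqrt\varepsilon$, $\varrho=\min\{\eta\mu/20,p/2\}$ and $K=\lceil\varrho^{-1}\log(20/\varepsilon)\rceil\ge\sqrt{\bar n}$. Since $\varepsilon\ge R^{-2}$, we have $\varrho^{-1}=\mathcal O(\kappa)$ and
$$\frac{\eta\sigma^2}\varrho\le\max\Big\{\frac{20\sigma^2}\mu,4\sigma\Big\}\le\frac{\varepsilon\delta^0}{100}.$$
It follows that $\mathbb E\Phi^0\le\frac32\delta^0$ and $K\eta\sigma^2\le\frac12\delta^0$. By (13), $\Phi^k+(K-k)\eta\sigma^2$ is a nonnegative supermartingale. So some $\Phi^k$ exceeds $20\delta^0$ with probability at most $1/10$.

While $\Phi^k\le20\delta^0$, inequality (13) gives $\mathbb E_k\Phi^{k+1}\le(1-\varrho)\Phi^k+\eta\sigma^2$. Hence
$$\mathbb E\big[\Phi^K\,\mathbf 1\{\max_{k<K}\Phi^k\le20\delta^0\}\big]\le\tfrac32(1-\varrho)^K\delta^0+\frac{\eta\sigma^2}\varrho\le\frac{\varepsilon\delta^0}{10}.$$
The output $x^K$ fails with probability at most $1/5$, and (12) gives the cost.

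*Cutting planes.* This protocol combines quantized cuts (Tsitsiklis and Luo, 1987) with centerpoints (Rusciano, 2019). Let $\Delta=\varepsilon\delta^0\ge\mu/8$. Start from a net of $\mathcal X$ with mesh $1/(128\kappa)$ and size $e^{\mathcal O(d(R+\log\kappa))}$.

At each step, take a centerpoint $x$ of the surviving points in the Klein model (Fact 5). Every worker sends $\nabla f_i(x)$ to accuracy $\Delta/(8R)$, and $f_i(x)-f_i(x^0)$ to accuracy $\Delta/4$. By Lemma 6 this takes $\mathcal O(d\log\kappa)$ bits per worker.

With $g$ the averaged gradient estimate, delete all $y$ with $\langle g,\operatorname{Exp}_x^{-1}y\rangle\ge0$. In the Klein model this set is a closed half-space through $x$, or the whole space if $g=0$. So the net is exhausted after $\mathcal O(d^2(R+\log\kappa))$ steps.

When the net point $y$ nearest to $x^*$ is deleted, convexity gives $f(x)\le f(y)+\Delta/4\le f^*+\Delta/2$. The queried point with the least estimated value therefore has gap at most $\Delta$. ∎

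**Proof of Corollaries 1–3.** Corollaries 1 and 2 follow by comparing Theorems 1 and 3. For Corollary 2, note that $\log(1/\varepsilon)\le2\log\kappa$.

For Corollary 3, rescaling the metric from curvature $-k^2$ to $-1$ replaces $(L,\varepsilon,\delta^0)$ by $(L/k^2,\varepsilon/k,\delta^0)$. Take $k=L/(C\sqrt n\,\varepsilon)$, with $C$ from Theorem 2. The hypotheses of that theorem hold when $L\delta^0/\varepsilon^2\ge C^2\sqrt n$. Theorems 2 and 3 then both give bounds of order $d\sqrt nL\delta^0/\varepsilon^2$. ∎

## F Auxiliary Results

**Fact 1 (Geometric Brascamp–Lieb inequality; Brascamp and Lieb, 1976; Barthe, 1998).** Let $B_i:V\to E_i$ be linear maps between Euclidean spaces, and let $c_i>0$. Suppose that $B_iB_i^*=I$ and $\sum_ic_iB_i^*B_i=I_V$. Then for integrable $u_i\ge0$,
$$\int_V\prod_iu_i(B_ix)^{c_i}\,dx\le\prod_i\Big(\int_{E_i}u_i\Big)^{c_i}.$$

**Fact 2 (Gaussian correlation; Royen, 2014).** For a centered Gaussian measure $P$ and closed symmetric convex sets $U_1,\dots,U_n$, we have $P(\bigcap_iU_i)\ge\prod_iP(U_i)$.

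**Fact 3 (Hausdorff–Young).** Let $1\le q\le2$, $1/q+1/q'=1$ and $\hat g(\omega)=\int e^{\mathrm i\omega x}g(x)\,dx$. Then $\|\hat g\|_{L^{q'}(\mathbb R)}\le(2\pi)^{1/q'}\|g\|_{L^q(\mathbb R)}$.

**Fact 4 (Sudakov–Fernique and Gaussian concentration).** Let $(X_t)$ be a continuous centered Gaussian process on a subset of $\mathbb R^j$ of diameter $D$. Suppose that it vanishes at some index and that $\mathbb E(X_t-X_{t'})^2\le a^2|t-t'|^2$. Then $\mathbb E\sup_t|X_t|\le2aD\sqrt j$. Also, if $g$ is $a$-Lipschitz and $G$ is standard Gaussian, then $\mathbb P(g(G)>\mathbb Eg(G)+at)\le e^{-t^2/2}$ for $t\ge0$.

**Fact 5 (Rado's centerpoint theorem).** Every nonempty finite set $S\subset\mathbb R^d$ has a point $x$ in its convex hull such that each closed half-space containing $x$ contains at least $|S|/(d+1)$ points of $S$.

The last lemma is an elementary holonomy bound. For a related statement about g-convex functions, see Criscitiello and Boumal (2023, Proposition 13).

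**Lemma 6.** *If $d\ge2$ and $\|\nabla^2g\|\le L$ on $\mathbb H^d$, then $\|\nabla g\|\le4L$.*

*Proof.* Take a totally geodesic plane through $x$ that is tangent to $\nabla g(x)$. In it, take a circle through $x$ enclosing area $\pi$. Its length is $\pi\sqrt5$. By the Gauss–Bonnet theorem, parallel transport around it maps $\nabla g(x)$ to $-\nabla g(x)$. Integrating the Hessian along the circle gives $2\|\nabla g(x)\|\le\pi\sqrt5\,L$. ∎
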